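# Joint Dimensionality Reduction with Weakly Dependent Features: Sharp Statistical and Computational Error Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint dimensionality reduction (JDR) method of Li, Wen, Cheng and Bresler estimates $r$-dimensional embeddings of two Gaussian feature vectors. Its guarantees require the vectors to be independent, although experiments suggest that weak dependence does little harm. We determine how far the guarantees extend. For $\beta$-Hölder links and features with maximal correlation $\rho$, we construct two models that generate identical data but whose embeddings are $\rho^{2\beta/r}$ apart, up to logarithms. JDR attains this error floor when $\beta\le r/2$, and an iterative refinement attains it for every $\beta$ when $r\ge2$. If the joint density is within a factor $1\pm\rho$ of the product density, consistent estimation becomes possible, but computation imposes its own floor. For $\beta<1$ the refinement reaches error $\rho^{1/(1-\beta)}$. Under the learning with errors assumption, no polynomial-time estimator has a better exponent, even if it knows the link. For Lipschitz links this floor disappears.

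## 1 Introduction

Supervised dimensionality reduction looks for a few linear features that carry all the information about a response. Moment methods find them quickly when the feature distribution is sufficiently symmetric [2, 3]. For jointly Gaussian or spherically symmetric features, their sample complexity is now understood in detail [4–6], and corrupted responses have also been studied [7].

Li, Wen, Cheng and Bresler [1] consider two feature vectors $a$ and $b$, such as an image and its tags, each with its own embedding. Their JDR algorithm takes the leading singular vectors of the empirical mean of $y\,ab^T$. They prove error bounds for independent Gaussian $a$ and $b$. Paired features are rarely independent, so they also test slightly correlated ones and observe little change.

This raises a question particular to the two-vector model. Suppose that each vector is exactly Gaussian and only their coupling is perturbed. How accurately can the embeddings be estimated? The Gaussian theory does not apply, because the pair need not be jointly Gaussian. Nonparametric estimators [8–10] allow general designs, but their analyses assume a regular joint density and a fixed ambient dimension.

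We call the error that persists with abundant data the *error floor*. Our contributions are the following.

1. We show that maximal correlation $\rho$ destroys identifiability at scale $\rho^{2\beta/r}$. For a Lipschitz link the exponent is only $2/r$. JDR is minimax optimal, up to logarithms, whenever $\beta\le r/2$.
2. We give a polynomial-time refinement that alternates nonparametric regression with JDR on the residuals.
3. We show that the refinement has the optimal exponent among polynomial-time estimators for all $r$ and $\beta$, under simultaneous bounds on maximal correlation and density ratio. Where the obstruction is computational, the proof assumes hardness of learning with errors (LWE).

The table lists the floors for the two extreme notions of dependence. Entries are sharp up to logarithms. Starred entries assume LWE and are sharp up to an arbitrarily small power of the dimension.

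| Dependence | Smoothness | JDR | Polynomial time | Any estimator |
|---|---|---|---|---|
| Maximal correlation $\rho$ | $\beta\le r/2$ | $\rho^{2\beta/r}$ | $\rho^{2\beta/r}$ | $\rho^{2\beta/r}$ |
| | $\beta>r/2,\ \beta\ge1$ | $\rho$ | $\rho^{2\beta/r}$ | $\rho^{2\beta/r}$ |
| | $r=1,\ \frac12<\beta<1$ | $\rho$ | $\rho^{2/(3-2\beta)}\ (\ast)$ | open; at least $\rho^{2\beta}$ |
| Density ratio $1\pm\rho$ | $\beta<1$ | $\rho$ | $\rho^{1/(1-\beta)}\ (\ast)$ | $0$ |
| | $\beta\ge1$ | $\rho$ | $0$ | $0$ |

Several ingredients are known. Dimension reduction subspaces can be non-unique on irregular supports [11]; our example has Gaussian marginals, is nearly independent, and has the optimal size. The threshold $r/2$ is the classical one for a smooth kernel to be of trace class [12]. The residual correction follows the idea of double robustness [10], and iterating on an estimated subspace goes back at least to [8].

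Continuous LWE [13, 15] is known to make periodic links hard to learn [14], and rejection sampling from LWE gives hardness under adversarial label noise [16]. We use the Gaussian lifting idea of [15] and rejection sampling in the spirit of [16]. In our hard instances the model is correctly specified, and one singular value decomposition would solve it if the features were independent. To our knowledge, the floors in the table are new.

## 2 Embedding Models for Dependent Feature Vectors

Let $\mu$ be the law of $(a,b)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, where $n_1,n_2>r$, and put $n=n_1+n_2$. We write $\gamma$ for standard Gaussian measure in any dimension. Thus $a$ and $b$ are independent under $\gamma$.

**Definition 1 (Weak dependence).** The law $\mu$ is a *$(\rho,\kappa)$-coupling* if:

- both marginals are standard Gaussian;
- $|\operatorname{Cov}(\phi(a),\psi(b))|\le\rho\|\phi\|_{L^2(\gamma)}\|\psi\|_{L^2(\gamma)}$ for all $\phi,\psi$;
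- when $\kappa<\infty$, we have $d\mu/d\gamma=1+h$ with $|h|\le\kappa$.

These are the usual $\rho$-mixing and $\psi$-mixing conditions [17]. The third implies the second with $\rho=\kappa$. A jointly Gaussian pair with standard marginals and $\|\mathbb E\,ab^T\|\le\rho$ is a $(\rho,\infty)$-coupling.

As in [1], there are matrices $U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{n_2\times r}$ with orthonormal columns, and a Markov chain
$$(a,b)\to(U^Ta,V^Tb)\to y,\qquad \mathbb E[y\mid a,b]=f(U^Ta,V^Tb).$$
The link determines the $r\times r$ matrix $Q=\mathbb E_\gamma[f(x,z)xz^T]$.

Let $k_0=\lceil\beta\rceil-1$. We write $\|f\|_{C^\beta}\le1$ if the partial derivatives of orders $0,\dots,k_0$ are bounded by one, and those of order $k_0$ are $(\beta-k_0)$-Hölder with constant one.

**Definition 2.** The class $\mathcal P(\rho,\kappa)$ consists of the models in which $\mu$ is a $(\rho,\kappa)$-coupling, $|y|\le1$, $\|f\|_{C^\beta}\le1$ and $\sigma_r(Q)\ge\sigma$.

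We observe $m\ge2$ independent samples. The loss is
$$\operatorname{err}=\max\{d(U,\hat U),d(V,\hat V)\},\qquad d(U,\hat U)=\|P_U^\perp\hat U\|_F=\|P_U-P_{\hat U}\|_F/\sqrt2,$$
where $P_U=UU^T$ and $P_U^\perp=I-P_U$.

The parameters $r,\beta,\sigma$ are fixed, and constants $c,C$ depend only on them. Throughout, $0<\rho\le c_0$ and $\kappa\in[\rho,c_0]\cup\{\infty\}$ for a small constant $c_0$. The lower bounds assume $\sigma\le\sigma_0(r,\beta)$. We put
$$L=\log(1/\rho),\qquad \bar\kappa=\min\{1,\kappa\},\qquad B(\delta)=\delta^\beta\min\{\bar\kappa,\rho\delta^{-r/2}\}.$$
At scale $\delta$, the oscillation of the link has size $\delta^\beta$ and is a sum of about $\delta^{-r}$ products $\phi(a)\psi(b)$. The quantity $B(\delta)$ measures the bias it can cause.

## 3 The Error Floor of Matrix Factorization

We recall JDR without data normalization, which is the version analyzed in [1]. Empirical means are denoted by $\hat{\mathbb E}$.

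> **Algorithm 1: JDR [1].** Form $\hat X_0=\hat{\mathbb E}[y\,ab^T]$ and return its $r$ leading left and right singular vectors.

**Error Analysis.** Dependence adds a bias term to the usual rate.

**Theorem 1.** *On $\mathcal P(\rho,\kappa)$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{err}\le C\sqrt{n/m}+CL^C\,\bar\kappa\,(\rho/\bar\kappa)^{\min\{1,2\beta/r\}}.$$

**Non-Identifiability.** The next theorem shows that the exponent $2\beta/r$ is intrinsic to the problem.

**Theorem 2.** *For every $r\ge1$ and $\beta>0$, there are two models in $\mathcal P(\rho,\infty)$ with the same law of $(a,b,y)$ whose embeddings satisfy*
$$d(U,U')\ge c\,\rho^{2\beta/r}L^{-(r+\beta)/(2r)}.$$

**Corollary 1.** *If $\beta\le r/2$ and $m\ge n$, the minimax risk on $\mathcal P(\rho,\infty)$ is $\sqrt{n/m}+\rho^{2\beta/r}$, up to constants and powers of $L$. Algorithm 1 attains it.*

**Saturation of JDR.** Additional smoothness does not bring the bias of Algorithm 1 below $\rho$. For a small constant $c_1$, let
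$$f_0(x,z)=c_1\sum_{k=1}^r\sin x_k\sin z_k, \tag{1}$$
which has $Q=c_1e^{-1}I$. Let $U,V$ select the first $r$ coordinates. Take the link $f_0+c_1\sin x_1$ and $h=\rho\sin a_1\sin a_{r+1}\sin b_1$. This model lies in $\mathcal P(\rho,\rho)$.

The matrix $\mathbb E\hat X_0$ has rank $r$, and its $(r+1,1)$ entry is $c_1\rho e^{-1}\mathbb E\sin^2a_1$. The limiting error of Algorithm 1 is therefore at least $c\rho$.

## 4 Refinement by Residual Proxies

Once the embeddings are roughly known, part of the link can be fitted and subtracted.

For $j\ge0$, tile $[-j-1,j+1)^r$ by $K_j=(2^{j+1}(j+1))^r$ cells of side $2^{-j}$. Let $\mathcal V_j$ consist of the functions $g(x,z)$ that are polynomials of degree at most $k_0$ in each of $x$ and $z$ on every product of two cells, and vanish elsewhere.

Let $\mathcal G_j\subset\mathcal V_j$ be the finite set whose coefficients, expanded about the cell centres, are multiples of $1/m$ in $[-C_0,C_0]$. Here $C_0=C_0(r,\beta)$ is a large constant.

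> **Algorithm 2: Refined JDR.** Parameters: $r,k_0,j$.
>
> 1. Split the data into $2T+1$ equal batches, where $T=\lceil\log_2m\rceil$. Initialize $\hat U,\hat V$ by Algorithm 1 on one batch.
> 2. Repeat $T$ times:
>    - On a new batch, fit $G=g(\hat U^Ta,\hat V^Tb)$ to $y$ by least squares over $g\in\mathcal G_j$.
>    - On another new batch, form $\hat X=\hat{\mathbb E}[(y-G)ab^T]+P_{\hat U}\hat{\mathbb E}[G\,ab^T]P_{\hat V}$.
>    - Simultaneously replace $\hat U,\hat V$ by orthonormal bases of the ranges of $\hat X\hat V$ and $\hat X^T\hat U$, completed to $r$ columns if necessary.

**Error Analysis.** For $\beta<1$, define
$$\varepsilon_*=\max\{B(\delta):B(\delta)\ge\delta>0\}=\begin{cases}\min\{\bar\kappa^{1/(1-\beta)},\ \bar\kappa(\rho/\bar\kappa)^{2\beta/r}\},&\beta\le r/2,\\ \min\{\bar\kappa^{1/(1-\beta)},\ \rho^{2/(3-2\beta)}\},&r=1,\ \beta>1/2.\end{cases}$$
The maximum runs over the scales at which an oscillation causes enough bias to hide its own phase. For $\beta\ge1$, put $\varepsilon_*=\rho^{2\beta/r}$ if $\kappa=\infty$, and $\varepsilon_*=0$ otherwise. Finally, let
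$$\varepsilon_m=C\big(\sqrt{n/m}+m^{-\beta/(2\beta+2r)}\big)\log^Cm .$$

**Theorem 3.** *For a choice of $j$ depending only on $m,r,\beta,\rho,\kappa$, Algorithm 2 satisfies*
$$\mathbb E\operatorname{err}\le C\varepsilon_m+CL^C\varepsilon_*\qquad\text{on }\mathcal P(\rho,\kappa).$$

**Time Complexity.** The regression splits into $K_j^2=m^{O(1)}$ problems, each with $m^{O(1)}$ candidates. The other steps are linear algebra. Hence the running time is polynomial in $m$ and $n$.

## 5 A Computational Barrier

When the density ratio is bounded, unlimited computation removes the floor.

**Theorem 4.** *If $\kappa\le c_0$, exhaustive least squares achieves $\mathbb E\operatorname{err}\le C\varepsilon_m$ on $\mathcal P(\rho,\kappa)$ for every $\beta>0$.*

An LWE sample with secret $w\in\{\pm1\}^\ell$ is a pair $(\alpha,\zeta)$, where $\alpha$ is uniform on $\mathbb Z_q^\ell$ and $\zeta=\langle\alpha,w\rangle+\mathsf e\bmod q$.

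**Assumption (LWE).** There are a modulus $\ell+2\le q\le\ell^{O(1)}$ and a centred discrete Gaussian noise $\mathsf e$ of standard deviation at most $q/10$ with the following property. No polynomial-size randomized circuits recover a uniform secret from such samples with probability at least $1/2$ for all large $\ell$.

This is the standard binary-secret assumption. It follows from the (nonuniform) quantum hardness of approximating worst-case lattice problems within polynomial factors [18–20].

**Theorem 5.** *Assume LWE, and fix $0<\beta<1$ and $\eta>0$. Let $n_1=n_2$, and let $\rho\ge n^{-O(1)}$ and $\kappa$ depend on $n$. No estimator using polynomially many samples and polynomial time achieves*
$$d(U,\hat U)\le n^{-\eta}\varepsilon_*$$
*with probability at least $2/3$ throughout $\mathcal P(\rho,\kappa)$ for all large $n$. This holds even if $f$ and $V$ are known.*

Theorems 2, 3 and 5 identify $\varepsilon_*$ as the polynomial-time floor in every case.

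Theorem 5 also applies when $\rho=\kappa$ is an arbitrarily small constant. Polynomially many samples then determine the embeddings to any prescribed inverse-polynomial accuracy, yet no efficient estimator attains any such accuracy.

## References

[1] Y. Li, B. Wen, H. Cheng and Y. Bresler, "Joint dimensionality reduction for separable embedding estimation," arXiv:2101.05500, 2021.

[2] K.-C. Li, "Sliced inverse regression for dimension reduction," *JASA*, 1991.

[3] Y. Plan, R. Vershynin and E. Yudovina, "High-dimensional estimation with geometric constraints," *Information and Inference*, 2017.

[4] A. Damian, J. D. Lee and J. Bruna, "The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models," arXiv:2506.05500, 2025.

[5] F. Krzakala, P. Mergny and V. Piccolo, "Spectral phase transitions in Gaussian multi-index models," arXiv:2608.12183, 2026.

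[6] H. Latourelle-Vigeant and T. Misiakiewicz, "Statistical-computational trade-offs in learning multi-index models via harmonic analysis," arXiv:2602.09959, 2026.

[7] I. Diakonikolas, G. Iakovidis, D. M. Kane and N. Zarifis, "Robust learning of multi-index models via iterative subspace approximation," arXiv:2502.09525, 2025.

[8] M. Hristache, A. Juditsky, J. Polzehl and V. Spokoiny, "Structure adaptive approach for dimension reduction," *Ann. Statist.*, 2001.

[9] L. Li, B. Li and L.-X. Zhu, "Groupwise dimension reduction," *JASA*, 2010.

[10] Y. Ma and L. Zhu, "A semiparametric approach to dimension reduction," *JASA*, 2012.

[11] R. D. Cook, *Regression Graphics*, Wiley, 1998.

[12] M. Sh. Birman and M. Z. Solomyak, "Estimates of singular numbers of integral operators," *Russian Math. Surveys*, 1977.

[13] J. Bruna, O. Regev, M. J. Song and Y. Tang, "Continuous LWE," *STOC*, 2021.

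[14] M. J. Song, I. Zadik and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," *NeurIPS*, 2021.

[15] A. Gupte, N. Vafa and V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," *FOCS*, 2022.

[16] I. Diakonikolas, D. M. Kane, P. Manurangsi and L. Ren, "Cryptographic hardness of learning halfspaces with Massart noise," *NeurIPS*, 2022.

[17] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probability Surveys*, 2005.

[18] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[19] Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehlé, "Classical hardness of learning with errors," *STOC*, 2013.

[20] D. Micciancio, "On the hardness of learning with errors with binary secrets," *Theory of Computing*, 2018.

# Supplementary Material

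## 6 Proofs

### 6.1 Proof of Theorem 1

Write $F=f(U^Ta,V^Tb)$ and $X=\mathbb E_\gamma[F\,ab^T]$. By [1, Theorem 1], $X=UQV^T$. Put
$$\Lambda(G)=\mathbb E_\mu G-\mathbb E_\gamma G,\qquad \|G\|_*=\max\{\|G\|_{L^4(\mu)},\|G\|_{L^4(\gamma)}\}.$$
The symbol $\xi$ denotes a product $(u^Ta)(v^Tb)$ with unit vectors $u,v$. Since the marginals are Gaussian, both $\mu$ and $\gamma$ satisfy
$$\mathbb P(|\xi|>t)\le4e^{-t/2}. \tag{2}$$

The first two lemmas are standard.

**Lemma 1.** *Each of the following holds with probability at least $1-2e^{-t}$.*

*(a) For any response $y'$ with $|y'|\le C$,*
$$\|(\hat{\mathbb E}-\mathbb E)[y'ab^T]\|\le C\big(\sqrt{(n+t)/m}+(n+t)/m\big).$$

*(b) Least squares over a finite class $\mathcal G$ of functions bounded by $C$ returns $\hat G$ with*
$$\|\hat G-F\|^2_{L^2(\mu)}\le3\min_{G\in\mathcal G}\|G-F\|_{L^2(\mu)}^2+C(t+\log|\mathcal G|)/m.$$

*Proof.* For (a), apply Bernstein's inequality to $y'\xi$, using (2). Then take a union bound over $1/4$-nets of the two unit spheres.

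For (b), the bounded variable $(y-G)^2-(y-F)^2$ has mean $\|G-F\|^2_{L^2(\mu)}$ and variance at most $C$ times that mean. By Bernstein's inequality and a union bound, each empirical mean deviates by at most half its expectation plus $C(t+\log|\mathcal G|)/m$. ∎

**Lemma 2** (cf. [1, Lemma 4]). *If the columns of $Y$ lie in the range of $\hat U$, then $d(U,\hat U)\le\sqrt r\|X-Y\|/\sigma$.*

*Proof.* We have $\sigma\|P_{\hat U}^\perp U\|\le\|P_{\hat U}^\perp X\|\le\|X-Y\|$. ∎

Let $f_j\in\mathcal V_j$ equal the Taylor polynomial of $f$ of degree $k_0$ on each product of cells, taken at its centre. Put $F_j=f_j(U^Ta,V^Tb)$. On the tiled region the error is at most $C2^{-j\beta}$. The complement has probability at most $Ce^{-j^2/2}$ under $\mu$ and $\gamma$. Therefore
$$\|F-F_j\|_*\le C2^{-j\beta}. \tag{3}$$

A function has *rank at most $K$* if it is a sum of $K$ products $\phi(a)\psi(b)$. Thus $F_j$ has rank at most $CK_j$. Define
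$$\theta_j=\min\{\bar\kappa,\rho\sqrt{K_j}\},\qquad S_j=\sum_{i\ge j}2^{-i\beta}\theta_i.$$
For $i\ge(2/r)\log_2(1/\rho)$, the terms of this sum equal $B(2^{-i})$ and decrease geometrically. Each of the $O(L)$ earlier terms is at most $CL^{r/2}B(2^{-i})$. Hence
$$S_j\le CL^C\max_{\delta\le2^{-j}}B(\delta). \tag{4}$$

**Lemma 3.** *If $G$ has rank at most $CK_j$, then $|\Lambda(G\xi)|\le C\theta_j\|G\|_*$. Moreover, $|\Lambda((F-F_j)\xi)|\le CS_j$.*

*Proof.* The function $G\xi$ also has rank at most $CK_j$. Write its singular value decomposition in $L^2(\gamma)$ as $\sum_l s_l\phi_l(a)\psi_l(b)$. Since the rank is finite, this identity holds once a Gaussian null set of $a$'s and one of $b$'s are removed. It therefore holds $\mu$-almost surely, even if $\mu$ is singular. Consequently
$$|\Lambda(G\xi)|\le\rho\sum_ls_l\le C\rho\sqrt{K_j}\,\|G\xi\|_{L^2(\gamma)}\le C\rho\sqrt{K_j}\,\|G\|_*.$$
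The bound $C\bar\kappa\|G\|_*$ follows from Hölder's inequality, together with $|h|\le\kappa$ when $\kappa$ is finite.

For the second claim, apply the first to $F_{i+1}-F_i$ and sum over $i\ge j$, using (3). ∎

**We can now prove Theorem 1.** Applying Lemma 3 to $F_0$ and $F-F_0$ gives
$$\|\mathbb E\hat X_0-X\|=\sup_\xi|\Lambda(F\xi)|\le CS_0. \tag{5}$$
The best rank-$r$ approximation of $\hat X_0$ is within $2\|\hat X_0-X\|$ of $X$. Lemmas 1(a) and 2, with $\operatorname{err}\le\sqrt r$, yield $\mathbb E\operatorname{err}\le C(\sqrt{n/m}+S_0)$. Finally, use (4) and
$$\max_{\delta\le1}B(\delta)=\bar\kappa(\rho/\bar\kappa)^{\min\{1,2\beta/r\}}.\qquad∎$$

### 6.2 Proofs of Theorem 2 and Corollary 1

Write $x=(a_1,\dots,a_r)$, $s=a_{r+1}$ and $z=(b_1,\dots,b_r)$. All other coordinates will be independent Gaussians, which does not affect the maximal correlation. We will make $s$ a smooth function of $(x,z)$ wherever the link depends on $x_1$.

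Let
$$D=[1,2]\times[-1,1]^{r-1},\qquad D^+=[\tfrac12,3]\times[-1,1]^{r-1}.$$
Fix a smooth $2\pi$-periodic function $W$ with $|W|\le2$ and $W(t)=t$ on $[-1,1]$. For a large constant $C_1$, define $R$ and $N$ by
$$e^{-R^2/4}=\sqrt R\,N^{-r/2}=\rho/C_1.$$

**Lemma 4.** *There is a $(\rho,\infty)$-coupling under which, almost surely, at least one of the following holds:*

1. $z\notin D$;
2. $(x,s)\in\mathcal A:=\{x\notin D^+,\ |s|\le R\}$;
3. $s=R\,W(Nx\cdot z)$.

*Proof.* Let $\varphi$ be the standard normal density. Let $k$ be the $2\pi$-periodic function equal to $2\pi R\varphi(Rt)\mathbf 1_{|t|\le1}$ on $[-\pi,\pi]$. Define a positive measure $\mu_0$ by giving $(x,z)$ the measure
$$\mathbf 1_{D^+}(x)\mathbf 1_D(z)\,k(Nx\cdot z)\,\gamma(dx)\gamma(dz)$$
and setting $s=RW(Nx\cdot z)$. This measure lives on $\mathcal A^c\times D$. Put
$$\Pi=\mu_0-\gamma|_{\mathcal A^c\times D}.$$

*Step 1: marginals.* For $x\in D^+$, the image of $\mathbf 1_D\gamma(dz)$ under $z\mapsto Nx\cdot z\bmod2\pi$ has density $(\gamma(D)+O(1/N))/(2\pi)$, uniformly. Indeed, with $z_2,\dots,z_r$ fixed, $2\pi$ times the density is a Riemann sum for $\int_1^2\varphi$ with step $2\pi/(Nx_1)$. The same argument applies with $x$ and $z$ exchanged.

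Relative to $\gamma$, the $(x,s)$-marginal of $\mu_0$ therefore has density $\gamma(D)+O(1/N)$ on $D^+\times[-R,R]$. Its $z$-marginal has density $\gamma(D^+)\gamma([-R,R])+O(1/N)$ on $D$. Hence the marginals $\Pi_1,\Pi_2$ of $\Pi$ have densities bounded above by $C/N$.

*Step 2: correlations.* Take bounded functions $\phi(x,s)$ and $\psi(z)$ of unit $L^2(\gamma)$ norm. Let $c_l(x)$ be the Fourier coefficients of $t\mapsto\phi(x,RW(t))k(t)$. Substituting $s=Rt$ and using $\|k\|_\infty\le CR$, we obtain
$$c_0(x)=\int_{-R}^R\phi(x,s)\gamma(ds),\qquad \sum_l|c_l(x)|^2\le CR\int\phi(x,s)^2\gamma(ds).$$
Let $\hat\Psi(v)=\int_De^{iv\cdot z}\psi(z)\gamma(dz)$. Plancherel's theorem gives $\int|\hat\Psi|^2\le C$. The bounded densities in Step 1 justify Parseval's identity on the circle, so
$$\mu_0(\phi\psi)=\int_{D^+}\sum_lc_l(x)\hat\Psi(lNx)\,\gamma(dx).$$

The term $l=0$ is the $\gamma$-integral of $\phi\psi$ over $D^+\times[-R,R]\times D$. It differs from the integral over $\mathcal A^c\times D$ by at most $\gamma(|s|>R)^{1/2}\le Ce^{-R^2/4}$.

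For the remaining terms,
$$\sum_{l\ne0}\int_{D^+}|\hat\Psi(lNx)|^2dx=N^{-r}\int|\hat\Psi(v)|^2\sum_{l\ne0:\ v\in lND^+}|l|^{-r}\,dv\le CN^{-r}.$$
Here the integers in the inner sum share a sign and differ by a factor of at most six, so that sum is at most $1+\log6$. Cauchy–Schwarz now gives
$$|\Pi(\phi\psi)|\le C\big(\sqrt R\,N^{-r/2}+e^{-R^2/4}\big)\le C\rho/C_1. \tag{6}$$

*Step 3: exact marginals.* Let $\nu_1=\gamma(\cdot\mid\mathcal A)$ and $\nu_2=\gamma(\cdot\mid D^c)$. Both have bounded densities relative to $\gamma$. Define
$$\mu=\gamma+\Pi-\Pi_1\otimes\nu_2-\nu_1\otimes\Pi_2+\Pi(1)\,\nu_1\otimes\nu_2.$$
Its marginals are exactly Gaussian. On $\mathcal A^c\times D$ it equals $\mu_0$. Elsewhere, Step 1 and (6) show that its density is at least $1-C/N-C\rho>0$. Thus $\mu$ is a probability measure with the required support. Finally,
$$\operatorname{Cov}_\mu(\phi,\psi)=\Pi\big((\phi-\nu_1\phi)(\psi-\nu_2\psi)\big).$$
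Both factors have bounded $L^2(\gamma)$ norm. By (6), the covariance is at most $\rho$ in absolute value when $C_1$ is large. Since bounded functions are dense in $L^2(\gamma)$, the lemma follows. ∎

**We can now prove Theorem 2.** Let $g_0\ge0$ be a nonzero smooth function supported in $D$ and even in each of the coordinates $2,\dots,r$. Put
$$f_1(x,z)=c_1\Big(g_0(x)g_0(z)+\sum_{k=2}^r\sin x_k\sin z_k\Big).$$
Its matrix $Q$ is diagonal with positive diagonal entries. With $\epsilon=N^{-\beta}/R$, consider the regression functions
$$f(x,z)=f_1\big(x+N^{-\beta}W(Nx\cdot z)e_1,\ z\big)\qquad\text{and}\qquad f_1(x+\epsilon se_1,\ z).$$
The first has embedding $U=[e_1,\dots,e_r]$. The second has the embedding $U'$ obtained by replacing $e_1$ with $(e_1+\epsilon e_{r+1})/\sqrt{1+\epsilon^2}$. Its link is $f_1$ with $x_1$ rescaled by $\sqrt{1+\epsilon^2}$.

The two functions agree almost surely under the coupling of Lemma 4. In cases 1 and 2 both bump terms vanish, since $2N^{-\beta}<1/2$. In case 3 their arguments coincide. Taking $y\in\{\pm1\}$ with this common conditional mean gives one law that satisfies both Markov chains.

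It remains to check the links. The difference $f-f_1$ is supported in $D^+\times D$ and equals
$$N^{-\beta}W(Nx\cdot z)\int_0^1\partial_{x_1}f_1\big(x+vN^{-\beta}W(Nx\cdot z)e_1,z\big)\,dv.$$
Its derivatives of order $l\le k_0+1$ are thus bounded by $Cc_1N^{l-\beta}$. Over a distance $t$, those of order $k_0$ vary by at most
$$Cc_1N^{k_0-\beta}\min\{1,Nt\}\le Cc_1t^{\beta-k_0}.$$
For small $c_1$, both links therefore have Hölder norm at most one. Their matrices $Q$ converge to that of $f_1$ as $\rho\to0$, so both models lie in $\mathcal P(\rho,\infty)$. Moreover,
$$d(U,U')=\epsilon/\sqrt{1+\epsilon^2}\ge c\rho^{2\beta/r}R^{-1-\beta/r},\qquad R\le C\sqrt L.\qquad∎$$

**Proof of Corollary 1.** Theorem 1 gives the upper bound. Theorem 2 and the triangle inequality give the lower bound involving $\rho$.

For the other term, assume by symmetry that $n_1\ge n_2$. Take independent features, the link (1) and $y\in\{\pm1\}$. Let the first column of $U$ be $\sqrt{1-\epsilon^2}\,e_1+\epsilon w$. Here $w$ ranges over a $1/2$-separated set of at least $e^{cn}$ unit vectors orthogonal to $e_1,\dots,e_r$.

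The embeddings are $c\epsilon$-separated, and the pairwise Kullback–Leibler divergences of the samples are at most $Cm\epsilon^2$. Apply Fano's inequality with $\epsilon=c\sqrt{n/m}$, or the two-point bound when $n$ is bounded. ∎

### 6.3 Proofs of Theorems 3 and 4

Fix $\hat U,\hat V$, and write $\hat x=\hat U^Ta$, $\hat z=\hat V^Tb$ and $\bar\theta=\min\{\bar\kappa,L\rho\sqrt{K_j}\}$. Regression controls error only under $\mu$, which may give some cells no mass. The next lemma shows that this control suffices.

**Lemma 5.** *Let $\xi=(u^Ta)(v^T\hat z)$ with unit vectors $u,v$ and $\hat U^Tu=0$. For $g\in\mathcal V_j$ and $G=g(\hat x,\hat z)$,*
$$|\Lambda(G\xi)|\le C\bar\theta\,\|G\|_{L^2(\mu)}.$$

*Proof.* Since $\mathbb E_\gamma[G\xi]=0$, Cauchy–Schwarz gives the bound $C\|G\|_{L^2(\mu)}$. For finite $\kappa$ it gives $\kappa\|G\|_{L^2(\gamma)}\le2\kappa\|G\|_{L^2(\mu)}$. It remains to prove the bound $CL\tau\|G\|_{L^2(\mu)}$ when $\tau:=\rho\sqrt{K_j}\le1$. In that case $j+1\le CL$.

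Suppose that $\phi_I(a)$ and $\psi_J(b)$ have $L^2(\gamma)$ norm at most one and are supported on $\{\hat x\in I\}$ and $\{\hat z\in J\}$, where $I,J$ range over the cells. The matrix $(\Lambda(\phi_I\psi_J))$ has operator norm at most $\rho$, so
$$\sum_{I,J}\Lambda(\phi_I\psi_J)^2\le\tau^2. \tag{7}$$

On each cell choose an $L^2(\gamma)$-orthonormal basis $e_{I,l}$ of the polynomials of degree at most $k_0$, with first element constant. The Gaussian density varies by a bounded factor on the cell. Equivalence of norms on polynomials therefore gives $|e_{I,l}|\le C\gamma(I)^{-1/2}$.

Let $\Gamma_{IJ}$ be the Gram matrix of the products $e_{I,l}(\hat x)e_{J,l'}(\hat z)$ in $L^2(\mu)$, and let $\Delta_{IJ}=\|\Gamma_{IJ}-\mathrm{Id}\|_F$. Apply (7) to the functions $\gamma(I)^{1/2}e_{I,l}e_{I,l'}$ and their counterparts on $J$. This gives
$$\sum_{I,J}\gamma(I)\gamma(J)\Delta_{IJ}^2\le C\tau^2.$$

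Call a pair $(I,J)$ *bad* if $\Delta_{IJ}>1/2$. The $\mu$-probability of a bad pair is at most
$$\gamma(I)\gamma(J)(1+\Delta_{IJ})\le6\gamma(I)\gamma(J)\Delta_{IJ}^2.$$
So the bad pairs have total probability at most $C\tau^2$. Truncating $\xi$ at $CL$ and using (2) gives $\|\xi\mathbf 1_{\rm bad}\|_{L^2(\mu)}\le CL\tau$. Cauchy–Schwarz then bounds their contribution as required.

On the good pairs, the squared coefficients of $g$ in the product bases sum to at most $2\|G\|^2_{L^2(\mu)}$. The function $e_{I,l}(\hat x)u^Ta$ has mean zero and norm one, while $e_{J,l'}(\hat z)v^T\hat z$ has norm at most $CL$. By (7),
$$\sum_{I,J,l,l'}\big(\mathbb E_\mu[e_{I,l}e_{J,l'}\xi]\big)^2\le CL^2\tau^2.$$
Another application of Cauchy–Schwarz finishes the proof. ∎

**We can now prove Theorem 3.**

*Choice of scale.* For $\beta<1$, let
$$\delta_*=\min\{\bar\kappa^{1/(1-\beta)},\rho^{1/(1-\beta+r/2)}\}.$$
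Then $B(\delta_*)=\delta_*$ and $\varepsilon_*=\max_{\delta\le\delta_*}B(\delta)\ge\delta_*$. For $\beta\ge1$, let $\delta_*=(\rho L^{2+r/2})^{2/r}$ if $\kappa=\infty$, and $\delta_*=0$ otherwise.

Put $\delta_m=m^{-1/(2\beta+2r)}$. Choose $\delta=2^{-j}$ so that $\delta/2<\max\{\delta_*,\delta_m\}\le\delta$.

We have $\log|\mathcal G_j|\le CK_j^2\log m$ and $K_j/\sqrt m\le C\delta_m^\beta\log^rm$. Apply Lemma 1 to each batch, conditionally on the earlier ones. With probability at least $1-1/m$, all the resulting sampling errors are at most $\varepsilon_m$. We work on this event.

We may assume that $\varepsilon_m+L^C\varepsilon_*$ is smaller than a suitable constant, since otherwise the theorem is trivial. Also, $S_0$ is small because $\rho\le c_0$. The initial error is then at most $1/2$.

*One iteration.* Let the current error be $\epsilon\le1/2$. Choose orthogonal matrices $O,O'$ with $\|U-\hat UO\|_F\le\sqrt2\epsilon$ and $\|V-\hat VO'\|_F\le\sqrt2\epsilon$. Let $F_j^\circ$ be the piecewise Taylor approximation of $f(O^T\hat x,O'^T\hat z)$ in the variables $(\hat x,\hat z)$.

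Hölder continuity and (3) give $\|F-F_j^\circ\|_*\le C(\epsilon^{\beta\wedge1}+\delta^\beta)$. Rounding the coefficients of $F_j^\circ$ produces a candidate in $\mathcal G_j$ within $C/m$ of it. Lemma 1(b) therefore yields
$$\|F_j-F_j^\circ\|_*+\|F_j^\circ-G\|_{L^2(\mu)}\le C(\epsilon^{\beta\wedge1}+\delta^\beta+\varepsilon_m).$$

Let $E=(\hat X-X)\hat V$. Since $\hat U^T\hat X\hat V=\hat U^T\hat{\mathbb E}[y\,ab^T]\hat V$, inequality (5) gives
$$\|P_{\hat U}E\|\le C(S_0+\varepsilon_m).$$
For $u,v,\xi$ as in Lemma 5, the conditional expectation of $u^TEv$ is
$$\mathbb E_\mu[(F-G)\xi]-\mathbb E_\gamma[F\xi]=\Lambda((F-G)\xi).$$
Split $F-G=(F-F_j)+(F_j-F_j^\circ)+(F_j^\circ-G)$. Lemma 3 handles the first two parts and Lemma 5 the third. Hence
$$\|P_{\hat U}^\perp E\|\le C\big(S_j+\bar\theta(\epsilon^{\beta\wedge1}+\delta^\beta)+\varepsilon_m\big).$$

Now $\sigma_r(X\hat V)\ge\sigma\sqrt{1-\epsilon^2}$ and $P_U^\perp\hat X\hat V=P_U^\perp E$. If $\|E\|\le\sigma/3$, the new error in $U$ is therefore at most
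$$C\|P_U^\perp E\|\le C\big(\epsilon\|P_{\hat U}E\|+\|P_{\hat U}^\perp E\|\big).$$
Otherwise $\|P_{\hat U}^\perp E\|\ge\sigma/6$, and the right side bounds the new error trivially. The same argument applies to $V$, so the new error satisfies
$$\epsilon_+\le\tfrac14\epsilon+C\bar\theta\epsilon^{\beta\wedge1}+C(S_j+\bar\theta\delta^\beta+\varepsilon_m). \tag{8}$$

*Contraction.* From its definition, $\bar\theta\le\min\{\bar\kappa,CL^{1+r/2}\rho\delta^{-r/2}\}$.

If $\beta\ge1$, then $\bar\theta\le c_0$ or $\bar\theta\le C/L$. The second term of (8) is then at most $\epsilon/4$.

If $\beta<1$, then $\delta\ge\delta_*$ and $B(\delta_*)=\delta_*$ give $\bar\theta\le CL^C\delta_*^{1-\beta}$. By Young's inequality, the second term is at most $\epsilon/4+CL^C\delta_*$.

If $\delta_m\ge\delta_*$, then $S_j+\bar\theta\delta^\beta\le C\delta^\beta\le C\varepsilon_m$. Otherwise $\delta<2\delta_*$. In that case (4) and the inequality $B(2t)\le2^\beta B(t)$ bound this sum by $CL^C\varepsilon_*$.

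In all cases,
$$\epsilon_+\le\epsilon/2+C(\varepsilon_m+L^C\varepsilon_*).$$
The error stays below $1/2$, and $T$ iterations prove the theorem. ∎

**Proof of Theorem 4.** Take $2^{-j}\asymp\delta_m$. Minimize the squared loss jointly over $g\in\mathcal G_j$ and over $\hat U,\hat V$ in $1/m$-nets of the matrices with orthonormal columns. This class has log-cardinality at most $C(n+K_j^2)\log m$.

By Lemma 1(b) and (3), with probability at least $1-1/m$ the minimizer $G$ satisfies
$$\|F-G\|_{L^2(\gamma)}\le2\|F-G\|_{L^2(\mu)}\le C\varepsilon_m.$$
The matrix $Y=\mathbb E_\gamma[G\,ab^T]$ has its columns in the range of $\hat U$ and its rows in the range of $\hat V$. Also, $\|X-Y\|\le\|F-G\|_{L^2(\gamma)}$. Apply Lemma 2 on both sides. ∎

### 6.4 Proof of Theorem 5

*Negligible* means smaller than every inverse polynomial in $\ell$. All sampling and arithmetic below can be carried out to negligible error in polynomial time.

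**Lemma 6.** *Given a polynomially bounded $\nu$ with $|\nu|\ge\ell/2$ and one LWE sample, one can efficiently generate $(\tilde a,Z)\in\mathbb R^\ell\times\mathbb C$ with $|Z|=1$. Its law is within negligible total variation of a law satisfying*
$$\tilde a\sim N(0,I_\ell),\qquad \mathbb E[Z\mid\tilde a]=\lambda\exp\big(i\nu\langle w,\tilde a\rangle/\sqrt\ell\big).$$
*The number $\lambda\ge1/4$ is known and does not depend on $\nu$ or $w$.*

*Proof.* Put $Z=e^{2\pi i\zeta/q}$. To each coordinate of $\alpha/q$ add, modulo one, independent noise with the Fejér density
$$\mathcal K(v)=\sum_{|l|\le q-2}\Big(1-\frac{|l|}{q-1}\Big)e^{2\pi ilv}.$$
Call the result $\alpha'$. For $l\in\{0,\pm1\}$,
$$\frac1q\sum_{u\in\mathbb Z_q}e^{2\pi ilu/q}\,\mathcal K(v-u/q)=\Big(1-\frac{|l|}{q-1}\Big)e^{2\pi ilv}.$$
Hence $\alpha'$ is uniform on the torus and $\mathbb E[Z\mid\alpha']=\lambda e^{2\pi i\langle w,\alpha'\rangle}$, where
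$$\lambda=\mathbb E\cos(2\pi\mathsf e/q)\Big(1-\frac1{q-1}\Big)^\ell\ge\frac{0.8}{e}>\frac14.$$

Let $\tau=\nu/(2\pi\sqrt\ell)$. Draw $\tilde a$ from the standard Gaussian conditioned on $\tau\tilde a\equiv\alpha'\pmod1$, which is a product of one-dimensional discrete Gaussians. The claim would hold exactly if $\alpha'$ had the law of $\tau N(0,I_\ell)\bmod1$, with the same conditional law of $Z$.

Each coordinate of that law has Fourier coefficients $e^{-2\pi^2\tau^2l^2}\le e^{-\ell l^2/8}$. Its distance from uniform is thus at most $C\ell e^{-\ell/8}$. ∎

Say that $H(s)$ has a *representation of size $M$* if $H(s)=\mathbb E[\mathsf c\,e^{i\nu s}]$ for an efficiently samplable pair $(\mathsf c,\nu)$ with $|\mathsf c|\le M$. Sizes add under sums. Under products, sizes multiply and frequencies add. Put $R=\lceil\log\ell\rceil$.

**Lemma 7.** *There is an even real function $\chi$, bounded by a constant, such that $|1-\chi|$ is uniformly negligible on $[-R,R]$. For $|\epsilon|\le1$, the function $\chi(s)(e^{i\epsilon s}-1)$ has a representation of size $C|\epsilon|R^3$ with frequencies in $[-R-1,R+1]$.*

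*Proof.* Let $\chi(s)=\int\hat\chi(\nu)e^{i\nu s}d\nu$, where
$$\hat\chi(\nu)=\frac{\sin(\pi R\nu)}{\pi\nu}\,e^{-\nu^2/2}\,\mathbf 1_{|\nu|\le R}.$$
Without the indicator, the integral equals $\mathbb P(|s+N(0,1)|\le\pi R)$. The indicator changes it by $O(e^{-R^2/2})$. This proves the first claim.

Since $R$ is an integer, $\hat\chi$ is continuous and $CR^2$-Lipschitz. Now write
$$\chi(s)(e^{i\epsilon s}-1)=\int\big(\hat\chi(\nu-\epsilon)-\hat\chi(\nu)\big)e^{i\nu s}d\nu$$
and sample $\nu$ uniformly from $[-R-1,R+1]$. ∎

**We can now prove Theorem 5.** We tilt the embedding toward the secret and add a small oscillation to the link. The coupling is chosen so that its product with this oscillation cancels the low-frequency effect of the tilt.

*Parameters.* We may assume $\eta\le1$. Let $p=2/(1-\beta)$ and $n_1=n_2=\lceil\ell^{(p+1)/\eta}\rceil$. Choose $\delta$ with $B(\delta)=\varepsilon_*\ge\delta$, and set
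$$\epsilon=\varepsilon_*\ell^{-p},\qquad\omega=\ell^{p+1}/\delta,\qquad A=\omega^{-\beta}/R.$$
These parameters and their reciprocals are polynomially bounded. We have $\omega\epsilon\ge\ell$, $n^{-\eta}\varepsilon_*\le\epsilon/\ell$, and
$$M:=\epsilon R^3/A=R^4\ell^{\beta-2}\min\{\bar\kappa,\rho\delta^{-r/2}\}. \tag{9}$$

*The model.* Let $x,z$ be the first $r$ coordinates of $a,b$, and let $\tilde a$ be the next $\ell$ coordinates of $a$. With $\Phi$ the normal distribution function, define
$$s=\langle w,\tilde a\rangle/\sqrt\ell,\qquad t=x+\epsilon se_1,\qquad\tilde z_k=2\Phi(|z_k|),\qquad\vartheta=\omega\,t\cdot\tilde z.$$
Under $\gamma$, the vector $\tilde z$ is uniform on $[1,2]^r$. Let $\bar t$ be $t$ clipped coordinatewise to $[-R,R]$.

Take $f_0$ from (1), with $|f_0|\le1/4$, and put
$$\Delta=f_0(t,z)-f_0(x,z)=c_1(\sin t_1-\sin x_1)\sin z_1.$$
Let $y\in\{\pm1\}$ have conditional mean $F$, and let $d\mu/d\gamma=1+h$, where
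$$F=f_0(t,z)+A\cos(\omega\,\bar t\cdot\tilde z),\qquad h=-\frac2A\,\chi(s)\,\Delta\cos\vartheta.$$
Here $V=[e_1,\dots,e_r]$. The matrix $U$ has columns $(e_1+\epsilon w/\sqrt\ell)/\sqrt{1+\epsilon^2},e_2,\dots,e_r$, with $w$ placed in the coordinates of $\tilde a$. The link does not depend on $w$.

*Membership in the class.* The oscillating term is bounded by $A=o(1)$ and is $CA\omega R$-Lipschitz. Its Hölder seminorm is at most $CA(\omega R)^\beta=o(1)$. The link is therefore admissible, with $Q=c_1e^{-1}I+o(1)$.

The function $h$ is odd in $a$ and odd in $z_1$, so both marginals are exactly Gaussian. Lemma 7 and (9) give $|h|\le CM=o(\bar\kappa)$.

For $\psi(b)$ of unit norm, let $\hat\Psi(v)=\mathbb E_\gamma[e^{iv\cdot\tilde z}\psi(b)\sin z_1]$. This is the Fourier transform of the function $\mathbb E_\gamma[\psi\sin z_1\mid\tilde z]$ on $[1,2]^r$, so $\int|\hat\Psi|^2\le C$. Moreover,
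$$|\mathbb E_\gamma[h\psi\mid a]|\le CM|\hat\Psi(\omega t)|.$$
Since $t$ has a bounded density, the maximal correlation is at most $CM\omega^{-r/2}$. By (9), this is $o(\rho)$. Thus the model lies in $\mathcal P(\rho,\kappa)$ for large $\ell$.

*Cancellation.* Take as reference measure a uniform sign $y$ and an independent pair $(a,b)\sim\gamma$. The model has density $(1+yF)(1+h)$. Where $\bar t=t$, the identity $2\cos^2\vartheta=1+\cos2\vartheta$ gives
$$(1+yF)(1+h)=1+yf_0(x,z)+H+y(1-\chi)\Delta,$$
with
$$H=(1+yf_0(t,z))h+yA\cos\vartheta-y\chi\Delta\cos2\vartheta.$$
All terms are bounded, and the events $\bar t\ne t$ and $|s|>R$ have negligible probability. The density is therefore within negligible $L^1$ distance of $1+yf_0(x,z)+H$.

Fix $(y,x,z)$ and regard $H$ as a function of $s$. Each term contains $\cos\vartheta$ or $\cos2\vartheta$, whose frequencies have absolute value at least $\omega\epsilon\tilde z_1\ge\ell$. The remaining factors have frequencies of absolute value at most $R+2$. By Lemma 7, $H$ has a representation of size $C(A+M)=o(1)$ with $|\nu|\ge\ell/2$. This representation does not involve $w$.

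*Simulation.* Generate one sample as follows.

1. Draw $y$ and all feature coordinates except $\tilde a$ from the reference measure.
2. Draw $(\mathsf c,\nu)$ from the representation of $H$.
3. Obtain $(\tilde a,Z)$ from a fresh LWE sample by Lemma 6.
4. Accept with probability $\frac12\big(1+yf_0(x,z)+\lambda^{-1}\operatorname{Re}(\mathsf cZ)\big)$, and otherwise start again.

The acceptance probability lies in $[1/4,3/4]$. Up to negligible error, one trial accepts with subdensity $\frac12(1+yf_0(x,z)+H)$. We can therefore simulate any polynomial number of model samples within negligible total variation.

*Recovery of the secret.* Suppose that an estimator returns $d(U,\hat U)\le n^{-\eta}\varepsilon_*\le\epsilon/\ell$. Then $P_{\hat U}e_1$ is within $\sqrt2\epsilon/\ell$ of
$$P_Ue_1=\frac{e_1+\epsilon w/\sqrt\ell}{1+\epsilon^2}.$$
For large $\ell$, its signs on the coordinates of $\tilde a$ equal $w$. This recovers the secret with probability $2/3-o(1)$, contradicting LWE. ∎

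## 7 Cases Left Open

For $r=1$, $1/2<\beta<1$ and $\kappa=\infty$, the polynomial-time floor is determined, but the floor for unrestricted estimators is only located between $\rho^{2\beta}$ and $\rho^{2/(3-2\beta)}$. We have not optimized the logarithmic factors or the dependence of the constants on $r$. Algorithm 2 uses $\beta$, $\rho$ and $\kappa$ to choose its resolution, and we do not address adaptation to them.
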